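# Stagewise Weak Pursuits with Random Fourier Measurements: Limits of Correct Selection for a Fixed Signal

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blumensath and Davies bounded the probability that a stagewise weak pursuit selects a wrong element, for a fixed $K$-sparse signal and a random matrix with independent columns. Their bound is exponentially small in the number of measurements divided by $K$. We study how much of this guarantee survives for real signals of length $N>2M$ observed at $M$ independent, uniformly random frequencies.

For Stagewise Weak Orthogonal Matching Pursuit with fixed weakness $\alpha<1$ and large $M$, the exponential guarantee ends at the sparsity $K_*=2\alpha\sqrt{\pi M}$, and the constant is exact. Below $(1-\varepsilon)K_*$, every fixed signal leads to a wrong selection with probability at most $3Ne^{-c\alpha^2M/K}$. Above $(1+\varepsilon)K_*$, some fixed signal does so with probability at least $e^{-C\ln^2M}$. The lower bound also holds for gradient and conjugate gradient updates.

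When $N$ has a suitable divisor and $M\gg K\ln K\ln N$, we give an explicit signal for which the probability of a wrong selection in the second iteration jumps from zero to one at $K=\sqrt8K_*$.

*Index Terms*—Sparse Representations, Gradient Pursuit, Stagewise Selection, Partial Fourier Matrices, Lower Bounds, Compressed Sensing.

## I. INTRODUCTION

A greedy pursuit estimates a sparse vector $\mathbf y\in\mathbb R^N$ from $\mathbf x=\Phi\mathbf y$ by selecting columns of $\Phi$ that correlate with the residual. The stagewise weak rule takes every column whose correlation is within a factor $\alpha$ of the largest one.

Blumensath and Davies [1] analysed this rule by extending an argument of Tropp and Gilbert [3]. For a fixed $K$-sparse signal and an admissible random matrix with $M$ rows, their Theorem 6 bounds the probability of a wrong selection in the first $L$ iterations by
$$4L(N-K)e^{-c\alpha^2M/K}.\tag{1}$$
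Admissible matrices have independent columns. The algorithms of [1] and [2], however, are most attractive when $\Phi$ is applied by a fast transform. This paper asks how far (1) extends to randomly sampled Fourier matrices.

The closest earlier work is by Kunis and Rauhut [5]. They proved that order $K\ln N$ random Fourier samples make the *first* iteration of Orthogonal Matching Pursuit (OMP) correct for a fixed signal. Their experiments suggested the same for later iterations, but their guarantee for those iterations uses coherence and needs order $K^2\ln N$ samples. Hernández and Vera [7] gave a restricted isometry condition for the stagewise rule, which requires an isometry constant of order $\alpha/\sqrt K$.

In the other direction, Rauhut [6] found signals that defeat OMP when $M\lesssim K^{3/2}$ and thresholding when $M\lesssim K^2$. Those signals are chosen after the frequencies have been drawn, so they do not conflict with (1).

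We show that, for $\alpha<1$, the quadratic barrier is present for signals fixed in advance. For the orthogonal update we locate it exactly: a bound of the form (1) starts to hold at $M\sim K^2/(4\pi\alpha^2)$.

The mechanism is a form of selection bias, related to Freedman's observation on screened regressions [8]. We also use two other known ideas. A data dependent choice with a short description can be replaced by a fixed choice at a limited cost in probability, as in adaptive data analysis [9]. Dirac combs are the classical extremal signals for Fourier sampling [10].

### A. Paper Overview

Section II defines the algorithms and the measurements. Subsections III-A and III-B give the matching upper and lower bounds. Subsections III-C and III-D give explicit signals that cause a wrong selection with probability tending to one. The proofs are in the appendices.

### B. Notation

A vector is $K$-sparse if it has at most $K$ non-zero entries. An element is *correct* if its index lies in the support of $\mathbf y$, and *wrong* otherwise. The vector $\mathbf y_S$ is the restriction of $\mathbf y$ to $S$, padded with zeros where needed. For a square matrix, the subscript $S$ denotes the principal sub-matrix. Unit vectors are written $\mathbf e_t$, and $a_+=\max(a,0)$. We write $a\gg b$ for $a/b\to\infty$, and $o_P,O_P$ for orders in probability.

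## II. STAGEWISE WEAK PURSUITS

### A. Selection and Update

Start from $\hat{\mathbf y}^{[0]}=\mathbf 0$ and $\Gamma^{[0]}=\emptyset$. While the residual is non-zero, iteration $l$ calculates $\mathbf g^{[l]}=\Phi^T(\mathbf x-\Phi\hat{\mathbf y}^{[l-1]})$ and sets
$$\Gamma^{[l]}=\Gamma^{[l-1]}\cup\{t:|g^{[l]}(t)|\ge\alpha\|\mathbf g^{[l]}\|_\infty\}.\tag{2}$$

Stagewise Weak Orthogonal Matching Pursuit (SWOMP) then solves the least squares problem on $\Gamma^{[l]}$. The gradient version (SWGP) and the conjugate gradient version (SWCGP) take one exact line search step instead [1], [2].

For the last two algorithms we only need the first update, in which they agree. With $\mathbf G=\Phi^T\Phi$, $S=\Gamma^{[1]}$ and $\mathbf g=\mathbf g^{[1]}$, it is
$$\hat{\mathbf y}^{[1]}=\mu\mathbf g_S,\qquad \mu=\|\mathbf g_S\|_2^2/\langle\mathbf g_S,\mathbf G\mathbf g_S\rangle.\tag{3}$$

### B. Random Fourier Measurements

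Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $\mathbb Z_N$. As in [1], signals and matrices are real, so each frequency contributes two rows. Column $t\in\mathbb Z_N$ of $\Phi\in\mathbb R^{2M\times N}$ is
$$\phi_t=M^{-1/2}\big(\cos(2\pi\omega_mt/N),\ \sin(2\pi\omega_mt/N)\big)_{m\le M}.$$
The columns have unit norm and $\mathbf G=\mathrm{Id}+\mathbf H$, where $\mathbf H$ is convolution with the even sequence
$$h(0)=0,\qquad h(t)=\frac1M\sum_{m}\cos(2\pi\omega_mt/N)\quad(t\ne0).$$
The critical sparsity will be
$$K_*=2\alpha\sqrt{\pi M}.$$

## III. RECOVERY ANALYSIS

### A. Below the Critical Sparsity: An Exponential Guarantee

*Theorem 1:* Let $0<\alpha\le1$ and $0<\varepsilon<1$. There are $c=c(\varepsilon)>0$ and $M_0=M_0(\alpha,\varepsilon)$ such that the following holds for $M\ge M_0$, every $N$ and every fixed $K$-sparse $\mathbf y\in\mathbb R^N$.

1) If $K\le(1-\varepsilon)K_*$, then with probability at least $1-3Ne^{-c\alpha^2M/K}$, SWOMP selects only correct elements and recovers $\mathbf y$ in at most $K$ iterations.

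2) If $K\le(1-\varepsilon)K_*/2$, then with the same probability SWGP and SWCGP never select a wrong element.

The proof is in appendix II. Part 2 verifies the exact recovery condition of [4] and [1]. That condition allows the error $\mathbf y-\hat{\mathbf y}$ to have arbitrary signs. In SWOMP the error is close to a restriction of $\mathbf y$, whose signs were fixed before $\Phi$ was drawn. This gives the additional factor of two in part 1.

### B. Above the Critical Sparsity: A Matching Lower Bound

*Theorem 2:* Let $0<\alpha<1$ and $0<\varepsilon<1$. There are $C$ and $M_0$, depending only on $\alpha$ and $\varepsilon$, with the following property. If $M\ge M_0$, $N>2M$ and $K\ge(1+\varepsilon)K_*$, then there is a fixed $K$-sparse $\mathbf y\in\mathbb R^N$ for which, with probability at least
$$e^{-C\ln^2M},$$
SWOMP, SWGP and SWCGP all select a wrong element within two iterations.

The length $N$ may be prime. The proof is in appendix III, and the idea is as follows.

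Take a long smooth plateau of height one and set its entry at $0$ to zero. Add a smooth bump that reaches height $1/\alpha$, which places the threshold in (2) at the height of the plateau. Apart from a smooth perturbation, the correlations on the plateau are $1-h(t)$. The first iteration therefore leaves behind the elements with $h(t)>0$. In the second iteration these elements have correlation about one, whereas the missing element has correlation about
$$\sum_th(t)_+\approx K/\sqrt{4\pi M}=\alpha K/K_*.$$
The smooth perturbation has to be cancelled in advance. Doing so takes only $O(\ln^2M)$ bits of information about $\Phi$, and these can be guessed.

Theorem 2 excludes a bound of the form (1), whatever the constant $c$, throughout the range
$$K(\ln N+\ln^2K)\ll M\le(1-\varepsilon)\frac{K^2}{4\pi\alpha^2},\qquad N>2M.$$
Together, the two theorems determine the number of samples needed for high confidence.

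*Corollary 1:* Fix $0<\alpha<1$. Let $K\to\infty$ with $N\ge K^3$, $\ln(1/\delta)\gg\ln^2K$ and $\ln(N/\delta)\ll K$. Consider the smallest $M\ge K$ such that, for each fixed $K$-sparse signal, SWOMP selects only correct elements with probability at least $1-\delta$. This number is
$$(1+o(1))\frac{K^2}{4\pi\alpha^2}.$$

*Proof:* If $M$ exceeds $K^2/(4\pi\alpha^2)$ by a fixed factor, the failure probability in theorem 1 is at most $3Ne^{-c'K}<\delta$. If $M\ge K$ is smaller by at least a fixed factor, theorem 2 gives a failure probability of at least $e^{-C'\ln^2K}>\delta$. ■

For example, take $N=K^3$ and $\delta=e^{-\ln^3K}$. By (1), matrices with independent columns need only $O(\alpha^{-2}K\ln^3K)$ rows.

### C. Wrong Selection with High Probability

The failure in theorem 2 may be rare. At the cost of a constant factor in the sparsity, and for suitable $N$, it can be made typical.

Let $n$ be a multiple of four that divides $N$. We identify the *comb* $\{tN/n\}$ with $\mathbb Z_n$. Put
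$$v(t)=\cos(\pi t/2),\quad u(t)=\sin(\pi t/2),\quad s=(n\ln n)^{-1/2},\quad\beta=\alpha(1+s),$$
and define a signal on the comb by
$$\mathbf y=\mathbf v+s\mathbf e_0+\beta(\mathbf u-\mathbf e_1+\mathbf e_{-1}).\tag{4}$$
This is the pattern $1,\beta,-1,-\beta,\dots$ with the entry at $0$ slightly raised and the entries at $\pm1$ removed. It has $K=n-2$ non-zero entries and does not depend on $M$.

*Theorem 3:* Fix $0<\alpha<1$ and $0<\varepsilon<1$, and let $K\to\infty$ with $M\gg K\ln K\ln N$. Apply SWOMP, SWGP or SWCGP to (4). With probability tending to one, the first iteration selects only correct elements, and:

1) if $K\ge(1+\varepsilon)\sqrt8K_*$, the second iteration selects both wrong elements $\pm1$;

2) if $K\le(1-\varepsilon)\sqrt8K_*$, the set $\Gamma^{[2]}$ is exactly the support of $\mathbf y$.

The proof is in appendix IV. No guessing is needed here, because $\mathbf v+\beta\mathbf u$ is an eigenvector of the Gram matrix of the comb for every choice of frequencies. The threshold and the elements that lie on it therefore fluctuate together.

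### D. Gradient Updates: An Example without Tuning

The signals above are tuned to $\alpha$. For gradient updates, a flat comb with one missing entry already gives a nearly quadratic lower bound.

*Theorem 4:* Fix $0<\alpha<1$ and $\varepsilon>0$. On the comb of subsection III-C, let $\mathbf y=\mathbf 1-\mathbf e_0$, so that $K=n-1$. Let $K\to\infty$ with $M\gg K\ln K\ln N$ and $K\ge(1+\varepsilon)2\alpha\sqrt{M\ln K}$. With probability tending to one, SWOMP recovers $\mathbf y$ in one iteration, whereas SWGP and SWCGP select a wrong element in their second iteration.

The proof is in appendix V. All three algorithms first select exactly the support. The step (3) then leaves an error close to $\mathbf h$, which correlates strongly with the missing element.

## IV. DISCUSSION AND CONCLUSION

The independence of the columns in [1, Theorem 6] cannot be replaced by independent sampling of Fourier rows. For SWOMP with $\alpha<1$, the exponential guarantee holds up to the sparsity $2\alpha\sqrt{\pi M}$ and no further. For SWGP and SWCGP, our bounds locate the limit within a factor of two.

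The lower bounds concern the selection of wrong elements in the noiseless case. They do not exclude reconstruction on a larger selected set, and they do not cover $\alpha=1$. The signal in theorem 2 depends on $M$, $N$ and $\alpha$ and is obtained by a counting argument. We have not determined whether the failure probability can tend to one for sparsities between $K_*$ and $\sqrt8K_*$.

## APPENDIX I
## PREREQUISITES

### A. Probabilistic Tools

**P1** (Bousquet [11]; see [12, Theorem 8.42]). Let $F=\sup_fM^{-1}\sum_mf(\omega_m)$, over a countable class of centred functions with $|f|\le b$ and $E f^2\le\sigma^2$. Then
$$P\{F\ge EF+x\}\le\exp\left(-\frac{Mx^2}{2\sigma^2+4bEF+2bx/3}\right).$$
For a single function this is Bernstein's inequality. We apply it to $f(\omega)=\sum_ta_t\cos(2\pi\omega t/N)$, summed over distinct non-zero $t\in\mathbb Z_N$. Such a function is centred, with $|f|\le\|\mathbf a\|_1$ and $Ef^2\le\|\mathbf a\|_2^2$.

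**P2** ([12, Theorem 12.12], after taking real parts). For a fixed set $\Lambda$ and $0<\zeta<1$,
$$P\{\|\mathbf H_\Lambda\|_2>\zeta\}\le2|\Lambda|e^{-3\zeta^2M/(8|\Lambda|)}.$$

**P3** (Zhai [13]). Let $X_1,\dots,X_M$ be i.i.d. centred vectors in $\mathbb R^d$, with identity covariance and norm at most $b$. Then $\mathbf Z=M^{-1/2}\sum_mX_m$ can be coupled with a standard normal vector $\boldsymbol\xi$ so that
$$E\|\mathbf Z-\boldsymbol\xi\|_2^2\le Cdb^2(1+\ln M)^2/M,$$
where $C$ is absolute. For $d<N/2$, this applies with $b=\sqrt{2d}$ to $Z_t=\sqrt{2M}\,h(t)$, $1\le t\le d$. If $d\to\infty$ and $M\gg d\ln^2d$, it gives
$$\|\mathbf Z-\boldsymbol\xi\|_2=o_P(\sqrt d),\qquad\|\mathbf Z\|_2^2=(1+o_P(1))d.\tag{5}$$

**P4** Let $d\to\infty$ with $\ln d=o(M)$. With probability tending to one, the maximum of $|h|$ over $d$ fixed arguments is at most $(1+o(1))\sqrt{\ln d/M}$. Indeed, the cosine has variance $1/2$ unless $2t=0$, so P1 and a union bound apply. The remaining value $h(N/2)$, if present, is $O_P(M^{-1/2})$.

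### B. The First Update

*Lemma 1:* Suppose that the support of $\mathbf y$ and $S=\Gamma^{[1]}$ lie in a set $\Lambda$ with $\|\mathbf H_\Lambda\|_2\le\zeta\le1/2$. Restrict all vectors to $\Lambda$ and put $U=\Lambda\setminus S$. For each of the three algorithms,
$$|g^{[2]}(t)-y(t)-(\mathbf H\mathbf y_U)(t)|\le4\zeta^2\|\mathbf y\|_2\qquad(t\in U),$$
$$|g^{[2]}(t)|\le|(\mathbf H\mathbf y_U)(t)|+4\zeta^2\|\mathbf y\|_2+2\zeta\|\mathbf y\|_\infty+2\|\mathbf g^{[1]}-\mathbf y\|_\infty\qquad(t\in S).$$

*Proof:* We have $\hat{\mathbf y}^{[1]}=\mathbf Q\mathbf g^{[1]}_S$, where $\mathbf Q$ is $\mathbf G_S^{-1}$ or $\mu\,\mathrm{Id}$. In both cases $\|\mathbf Q-\mathrm{Id}\|_2\le2\zeta$ and $\|\mathbf Q\|_2\le2$. The error on $S$ is
$$\mathbf z=(\mathrm{Id}-\mathbf Q)\mathbf y_S-\mathbf Q(\mathbf H\mathbf y)_S,$$
so $\|\mathbf z\|_2\le4\zeta\|\mathbf y\|_2$. Moreover,
$$\mathbf g^{[2]}=\mathbf y_U+\mathbf H\mathbf y_U+\mathbf z+\mathbf H\mathbf z,\qquad\|\mathbf H\mathbf z\|_\infty\le4\zeta^2\|\mathbf y\|_2.$$
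This proves the first bound. For SWOMP, $\mathbf g^{[2]}$ vanishes on $S$. For scalar $\mathbf Q$, the second bound follows from $\|\mathbf z\|_\infty\le2\zeta\|\mathbf y\|_\infty+2\|\mathbf H\mathbf y\|_\infty$. ■

### C. Sums over a Thresholded Set

*Lemma 2:* Assume (5), and let $i$ and $t$ range over sets of size $O(d)$. Let $\mathbf a_{i,t}$ and $\mathbf q_t\ne\mathbf 0$ be fixed vectors in $\mathbb R^d$, each with at most two non-zero entries, equal to $\pm1$. Suppose that, for each $i$, every coordinate is used by $O(1)$ of these vectors. Let
$$R=\{t:\langle\mathbf q_t,\mathbf Z\rangle>\tau_t\},$$
where the $\tau_t$ may be random and $\max_t|\tau_t|=o_P(1)$. Then
$$\max_i\left|\sum_{t\in R}\langle\mathbf a_{i,t},\mathbf Z\rangle-\sum_t\frac{\langle\mathbf a_{i,t},\mathbf q_t\rangle}{\sqrt{2\pi}\,\|\mathbf q_t\|_2}\right|=o_P(d).$$

*Proof:* Let $R_0=\{t:\langle\mathbf q_t,\boldsymbol\xi\rangle>0\}$ and fix $\theta>0$. For fixed $i$, the variable $Y_t=\langle\mathbf a_{i,t},\boldsymbol\xi\rangle1_{t\in R_0}$ has a bounded fourth moment, and its mean is the $t$-th term of the second sum.

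Each $Y_t$ shares a coordinate of $\boldsymbol\xi$ with $O(1)$ others. A term in the expansion of $E(\sum_t(Y_t-EY_t))^4$ vanishes if one of its factors is independent of the other three, so only $O(d^2)$ terms remain. By Markov's inequality and a union bound over $i$, the probability that some sum deviates from its mean by $\theta d$ is $O(\theta^{-4}/d)$. This proves the claim with $\boldsymbol\xi$ and $R_0$ in place of $\mathbf Z$ and $R$.

The assumptions give $\sum_t\langle\mathbf a_{i,t},\mathbf z\rangle^2\le C\|\mathbf z\|_2^2$ for all $\mathbf z$, and likewise for $\mathbf q_t$. When $\max_t|\tau_t|\le\theta$, every $t\in R\triangle R_0$ satisfies
$$|\langle\mathbf q_t,\boldsymbol\xi\rangle|\le2\theta\quad\text{or}\quad|\langle\mathbf q_t,\mathbf Z-\boldsymbol\xi\rangle|>\theta.$$
The expected number of indices of the first kind is $O(\theta d)$. The number of the second kind is at most $C\theta^{-2}\|\mathbf Z-\boldsymbol\xi\|_2^2=o_P(d)$. As $\theta$ is arbitrary, $|R\triangle R_0|=o_P(d)$.

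By the Cauchy–Schwarz inequality, replacing $(\boldsymbol\xi,R_0)$ by $(\mathbf Z,R)$ changes each sum by at most
$$C\sqrt d\,\|\mathbf Z-\boldsymbol\xi\|_2+C|R\triangle R_0|^{1/2}\|\boldsymbol\xi\|_2=o_P(d).\qquad■$$

## APPENDIX II
## PROOF OF THEOREM 1

Let $\Gamma$ be the support of $\mathbf y$. For $j\notin\Gamma$, put $\mathbf b_j=(h(i-j))_{i\in\Gamma}$ and
$$F_j^\pm=\sum_{i\in\Gamma}\big(\pm\operatorname{sgn}(y(i))\,h(i-j)\big)_+,\qquad Y_j=\sqrt K\|\mathbf b_j\|_2.$$
Each of these is a supremum of $\langle\mathbf a,\mathbf b_j\rangle$ over a fixed countable set of vectors with $\|\mathbf a\|_2\le\sqrt K$. Thus P1 applies with $b=\sigma^2=K$.

By P3 in dimension one, $E(\pm h(t))_+=(1+o(1))/\sqrt{4\pi M}$, uniformly over $N$ and over $t$ with $2t\ne0$. At most one $i\in\Gamma$ has $2(i-j)=0$, and it contributes at most $M^{-1/2}$. For $K\le(1-\varepsilon)K_*$ and large $M$, it follows that
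$$EF_j^\pm\le(1-3\varepsilon/4)\alpha,\qquad EY_j\le K/\sqrt M\le4\alpha.$$
Take $\zeta=\varepsilon/40$. By P1, P2 and a union bound, with probability at least $1-3Ne^{-c\alpha^2M/K}$,
$$\|\mathbf H_\Gamma\|_2\le\zeta,\qquad F_j^\pm\le(1-\varepsilon/2)\alpha,\qquad Y_j\le5\alpha\quad\text{for all }j\notin\Gamma.\tag{6}$$

Assume (6), and suppose that SWOMP has so far selected a proper subset $S$ of $\Gamma$. Write $\mathbf f=\mathbf y-\hat{\mathbf y}$, $\mathbf g=\mathbf G\mathbf f$ and $\gamma=\|\mathbf g_\Gamma\|_\infty>0$. Then
$$\|\mathbf f-\mathbf g_\Gamma\|_2\le\zeta\|\mathbf f\|_2\le2\zeta\sqrt K\gamma.$$

Define $\mathbf a$ to be zero on $S$ and $\operatorname{sgn}(y(i))\min(|y(i)|,\gamma)$ on $\Gamma\setminus S$. On $S$ we have $a(i)=g(i)=0$. On $\Gamma\setminus S$, the number $a(i)$ is the point of $[-\gamma,\gamma]$ nearest to $f(i)=y(i)$. Hence $\|\mathbf f-\mathbf a\|_2\le\|\mathbf f-\mathbf g_\Gamma\|_2$. For $j\notin\Gamma$ this gives
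$$|g(j)|=|\langle\mathbf b_j,\mathbf f\rangle|\le\gamma\max(F_j^+,F_j^-)+2\zeta\gamma Y_j\le(1-\varepsilon/4)\alpha\gamma.$$
The next iteration therefore selects no wrong element and at least one new correct element. Part 1 follows by induction, since $\mathbf G_\Gamma$ is invertible.

For part 2, use (6) with $\alpha/2$ in place of $\alpha$, decreasing $c$ accordingly. Then
$$\|\Phi_\Gamma^\dagger\phi_j\|_1=\|\mathbf G_\Gamma^{-1}\mathbf b_j\|_1\le F_j^++F_j^-+2\zeta Y_j<\alpha.$$
Whenever the error is supported in $\Gamma$, we have $g(j)=\langle\mathbf G_\Gamma^{-1}\mathbf b_j,\mathbf g_\Gamma\rangle$. So $j$ is not selected, as in [1, Theorem 3]. ■

## APPENDIX III
## PROOF OF THEOREM 2

### A. Proof Outline

We first construct a signal that depends on $\Phi$. We then round it to a member of a fixed family of $e^{O(\ln^2M)}$ signals, and show that the rounded signal causes a wrong selection with probability tending to one. One member of the family must then do so with the stated probability.

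All limits are taken as $M\to\infty$ along an arbitrary sequence with $N>2M$. The conclusion is therefore uniform in $N$.

### B. A Signal that Depends on the Matrix

Choose $0<\eta<1/10$ so small that
$$(1-5\eta)(1+\varepsilon)\alpha-20\sqrt\eta>\alpha(1+20\sqrt\eta).\tag{7}$$
Put $n=\lfloor(1+\varepsilon)K_*/2\rfloor$, which is of order $\sqrt M$. Let
$$\Lambda=\{-n,\dots,n\},\qquad T=\{t:1\le|t|\le(1-5\eta)n\}.$$
Every signal supported in $\Lambda\setminus\{0\}$ is $K$-sparse.

Let $r=\lceil8\log_2n\rceil$ and $\ell=\lfloor\eta n/r\rfloor$. Let $\kappa$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. Define two sequences on $\mathbb Z$ by
$$\chi=\kappa*1_{[-n,(1-\eta)n]},\qquad\psi=\kappa*1_{((1-5\eta)n,(1-3\eta)n]}.$$
Both take values in $[0,1]$ and vanish outside $\Lambda$. We have $\chi=1$ for $|t|\le(1-\eta)n$. The bump $\psi$ vanishes on $T\cup\{0\}$ and reaches one at a point where $\chi=1$. With $\Delta$ the forward difference,
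$$\|\Delta^k\chi\|_\infty,\ \|\Delta^k\psi\|_\infty\le(2/\ell)^k\qquad(0\le k\le r).\tag{8}$$

For $0\le A\le1/\alpha$, define
$$\mathbf p_0=\chi+A\psi,\qquad\mathbf p_{j+1}=-\chi\cdot(\mathbf H\mathbf p_j),\qquad\mathbf p=\sum_{j=0}^3\mathbf p_j,$$
where the product is pointwise. Then
$$\mathbf G\mathbf p=\mathbf p_0+(1-\chi)\cdot\mathbf H(\mathbf p_0+\mathbf p_1+\mathbf p_2)+\mathbf H\mathbf p_3.\tag{9}$$

By P1–P4, the following hold with probability tending to one:
$$\|\mathbf H_\Lambda\|_2\le\zeta=O\big(\sqrt{\ln n/n}\big),\qquad\sum_{|t|\le2n}h(t)^2=(1+o(1))\frac{2n}M,\tag{10}$$
and $\mathbf h$, $\mathbf H\chi$ and $\mathbf H\psi$ are $o(1)$ uniformly on $\Lambda$. We work on this event.

On $\Lambda$, and uniformly in $A$, we have $\mathbf H\mathbf p_0=o(1)$. Since $\|\mathbf p_j\|_2=O(\zeta^j\sqrt n)$, the Cauchy–Schwarz inequality and (10) give $\mathbf H\mathbf p_j=O(\zeta^j)$. As $\zeta^3=o(1/n)$, equation (9) shows that
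$$\mathbf p=\mathbf p_0+o(1)\ \text{ and }\ \mathbf G\mathbf p=\mathbf p_0+o(1)\ \text{ on }\Lambda,\qquad\mathbf G\mathbf p=1+o(1/n)\ \text{ on }T.$$

Set $\mathbf y_A=\mathbf p-p(0)\mathbf e_0$, and note that $p(0)=1+o(1)$. Its correlations are $\mathbf G\mathbf y_A=\mathbf G\mathbf p-p(0)(\mathbf e_0+\mathbf h)$. Their largest magnitude on $\Lambda$ is continuous in $A$ and equals $1+A+o(1)$. Because $\alpha<1$, we can choose $A$, depending on $\Phi$, so that this magnitude is exactly $1/\alpha$.

### C. Rounding to a Fixed Family

Regard $h$ as a periodic sequence on $\mathbb Z$. For $k\le r$, the sequence $\Delta^k\mathbf p_j$ has at most $4n$ non-zero entries. Since $|h|\le1$,
$$\|\Delta^k\mathbf H\mathbf p_j\|_\infty\le4n\|\Delta^k\mathbf p_j\|_\infty.$$
The product rule for differences and (8) now give, by induction on $j$,
$$\|\Delta^k\mathbf p_j\|_\infty\le\frac2\alpha(4n)^j\left(\frac{2(j+1)}\ell\right)^k.$$
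For large $n$, and for all $\Phi$ and $A$, it follows that
$$\|\Delta^k\mathbf p\|_\infty\le n^4(8/\ell)^k\qquad(0\le k\le r).\tag{11}$$

Divide $\Lambda$ into $O(1/\eta)$ intervals of length at most $B=\lfloor r\ell/50\rfloor$. On an interval that starts at $t_0$, Newton's formula gives
$$\left|p(t_0+x)-\sum_{k<r}\binom xk\Delta^kp(t_0)\right|\le\binom xr\|\Delta^r\mathbf p\|_\infty\le n^4\left(\frac{8eB}{r\ell}\right)^r\le n^42^{-r}\le n^{-4}.$$

By (11), the numbers $(\ell/8)^k\Delta^kp(t_0)$ lie in $[-n^4,n^4]$. Round them to multiples of $n^{-6}$. This changes the polynomial by at most $n^{-6}e^{8B/\ell}\le n^{-4}$. Finally, set the entry at $0$ to zero.

We obtain a signal $\mathbf y$, supported in $\Lambda\setminus\{0\}$, with $\|\mathbf y-\mathbf y_A\|_\infty\le n^{-3}$. It belongs to a family $\mathcal F$ that does not depend on $\Phi$ and has size
$$|\mathcal F|\le(3n^{10})^{O(r/\eta)}=e^{O(\ln^2M)}.$$

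### D. The First Two Iterations

Rounding changes each correlation by $O(n^{-2})$. For the signal $\mathbf y$ we therefore have $\mathbf g^{[1]}=\mathbf y+o(1)$ on $\Lambda$, and
$$\alpha\max_\Lambda|g^{[1]}|=1+o(1/n),\qquad g^{[1]}(t)=1-p(0)h(t)+o(1/n)\quad(t\in T).$$

Let $U$ be the set of $t\in\Lambda$ with $|g^{[1]}(t)|<\alpha\max_\Lambda|g^{[1]}|$, and put $R=U\cap T$. Then $0\in U$ and $|y|\le1+o(1)$ on $U$. Since $n$ is of order $\sqrt M$,
$$R=\{t\in T:\sqrt{2M}\,h(t)>\tau_t\},\qquad\max_t|\tau_t|=o(1).$$

Apply lemma 2 with $d=2n$, $\mathbf q_t=\mathbf e_{|t|}$ and $\mathbf a_{i,t}=\mathbf e_{|i-t|}$, taking $\mathbf a_{t,t}=\mathbf 0$. The inner product $\langle\mathbf a_{i,t},\mathbf q_t\rangle$ is one if $i=0$ or $i=2t$, and zero otherwise. Hence
$$(\mathbf H\mathbf 1_R)(0)=\frac{|T|}{\sqrt{4\pi M}}+o_P(1)=(1-5\eta)(1+\varepsilon)\alpha+o_P(1),$$
and $\mathbf H\mathbf 1_R=o_P(1)$ uniformly on $\Lambda\setminus\{0\}$.

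We also have $\|\mathbf y_U-\mathbf 1_R\|_2^2\le(10\eta+o(1))n$. By (10) and $n\le2\sqrt{\pi M}$, the vectors $\mathbf H\mathbf y_U$ and $\mathbf H\mathbf 1_R$ differ by at most $20\sqrt\eta$ at each point of $\Lambda$.

Suppose that one of the algorithms selects only correct elements in its first two iterations. Both maxima in (2) are then attained in $\Lambda\setminus\{0\}$, and $\Gamma^{[1]}=\Lambda\setminus U$. All error terms in lemma 1 are $o(1)$, so
$$g^{[2]}(0)\ge(1-5\eta)(1+\varepsilon)\alpha-20\sqrt\eta-o_P(1),$$
$$\|\mathbf g^{[2]}\|_\infty\le1+20\sqrt\eta+o_P(1).$$
By (7), the wrong element $0$ is selected, which is a contradiction.

For large $M$, therefore, with probability at least $1/2$ some member of $\mathcal F$ causes a wrong selection in all three algorithms. By the union bound, one fixed member does so with probability at least $1/(2|\mathcal F|)\ge e^{-C\ln^2M}$. ■

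## APPENDIX IV
## PROOF OF THEOREM 3

We first run the algorithms on the columns of the comb only. Their Gram matrix is that of subsection II-B with $N$ replaced by $n$, because the residues $\omega_m\bmod n$ are uniform. By P2 and P4, with probability tending to one,
$$\|\mathbf H\|_2\le\zeta=O\big(\sqrt{n\ln n/M}\big),\qquad\|\mathbf h\|_\infty=O\big(\sqrt{\ln n/M}\big)=o(s).$$

### A. The First Iteration

Both $\mathbf u$ and $\mathbf v$ are eigenvectors of $\mathbf G$, with the eigenvalue
$$\lambda=\frac n{2M}\,\big|\{m:\omega_m\equiv\pm n/4\ (\mathrm{mod}\ n)\}\big|.$$
It has mean one and variance at most $n/(2M)$. With $D(t)=h(t-1)-h(t+1)$, we obtain
$$\mathbf g^{[1]}=\mathbf y+(\lambda-1)(\mathbf v+\beta\mathbf u)+s\mathbf h-\beta\mathbf D.$$
In particular, $\mathbf g^{[1]}=\mathbf y+o_P(1)$ uniformly.

Since $D(0)=0$, we have $g^{[1]}(0)=\lambda+s$. At the other even indices the magnitude is $\lambda+o(s)$, and at odd indices it is at most $\alpha+o_P(1)$. The threshold is thus exactly $\alpha(\lambda+s)$. All even indices are selected, and $\pm1$ are not.

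For odd $t\ne\pm1$,
$$|g^{[1]}(t)|=\beta\lambda+s\,u(t)h(t)-\beta u(t)D(t).$$
Such an index stays unselected precisely when
$$\beta u(t)D(t)>\alpha s(\lambda-1)+s\,u(t)h(t).\tag{12}$$
The right hand side is $o_P(M^{-1/2})$, uniformly in $t$. Let $R$ be the set of these indices. In the notation of lemma 1, $\mathbf y_U=\beta\mathbf u_R$.

### B. The Second Iteration

Write $|t|$ for the distance to zero in $\mathbb Z_n$, and put
$$\rho=\frac n{\sqrt{32\pi M}}=(1+o(1))\frac{\alpha K}{\sqrt8K_*}.$$
Apply lemma 2 with $d=n/2-1$, with odd $t\notin\{\pm1,n/2\pm1\}$, and with
$$\mathbf q_t=u(t)(\mathbf e_{|t-1|}-\mathbf e_{|t+1|}),\qquad\mathbf a_{i,t}=u(t)\mathbf e_{|i-t|}.$$
Take $\mathbf a_{i,t}=\mathbf 0$ if $i-t\in\{0,n/2\}$. These conventions omit $O(1)$ terms from each entry of $\mathbf H\mathbf u_R$, of total size $O(\|\mathbf h\|_\infty)=o(\rho)$.

For $i=\pm1$, we have $\langle\mathbf a_{i,t},\mathbf q_t\rangle/\|\mathbf q_t\|_2=\pm1/\sqrt2$ for all $n/2-4$ values of $t$. For any other $i$, the inner product vanishes unless $2t=i\pm1$, which allows at most four values of $t$. Therefore
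$$\|\mathbf H\mathbf u_R-\rho(\mathbf e_1-\mathbf e_{-1})\|_\infty=o_P(\rho).$$
In particular, $R$ is non-empty.

As $M\gg n\ln^2n$, we have $\zeta^2\|\mathbf y\|_2=o(\rho)$. Lemma 1 now gives, with a uniform error $o_P(1+\rho)$,
$$|g^{[2]}(t)|\approx\begin{cases}\beta\rho,&t=\pm1,\\ \beta,&t\in R,\\ 0,&\text{otherwise.}\end{cases}$$
In case 1, $\rho\ge(1+\varepsilon/2)\alpha$ for large $K$. Since $\alpha<1$, both $\pm1$ are selected. In case 2, $\rho\le(1-\varepsilon/2)\alpha$, and exactly the elements of $R$ pass the threshold.

### C. Elements outside the Comb

Let $\mathbf f$ be either $\mathbf y$ or the error after the first iteration of the restricted run. It depends only on the residues $\omega_m\bmod n$, and $\|\Phi\mathbf f\|_2^2=O(n)$. Put $F(\omega)=\sum_{t\in\mathbb Z_n}f(t)e^{2\pi\mathrm i\omega t/n}$. For $j\in\mathbb Z_N$ outside the comb,
$$\langle\phi_j,\Phi\mathbf f\rangle=\frac1M\sum_m\operatorname{Re}\big(e^{-2\pi\mathrm i\omega_mj/N}F(\omega_m)\big).$$

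Given the residues, the terms are independent and centred. The squares of their bounds $|F(\omega_m)|/M$ sum to $\|\Phi\mathbf f\|_2^2/M$. By Hoeffding's inequality and a union bound, all these correlations are $O_P(\sqrt{n\ln N/M})=o_P(1)$.

Both thresholds are at least $\alpha^2/2$ with probability tending to one. The first two iterations on the full matrix therefore agree with those of the restricted run. ■

## APPENDIX V
## PROOF OF THEOREM 4

On the comb, $\mathbf G\mathbf 1=\lambda\mathbf 1$, where now
$$\lambda=1+\sum_th(t)=\frac nM\big|\{m:\omega_m\equiv0\ (\mathrm{mod}\ n)\}\big|=1+O_P\big(\sqrt{n/M}\big).$$
Thus $\mathbf g=\mathbf g^{[1]}=\lambda\mathbf 1-\mathbf e_0-\mathbf h=\mathbf y+o_P(1)$ uniformly. The correlations outside the comb are $o_P(1)$, as in appendix IV-C. The first iteration therefore selects exactly the support $S$. By P2, $\mathbf G_S$ is invertible, so SWOMP returns $\mathbf y$.

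For the update (3), use $\mathbf g_S=\lambda\mathbf y-\mathbf h$ to write the error as
$$\mathbf f=\mathbf h/\lambda+\nu\mathbf g_S,\qquad\nu=1/\lambda-\mu.$$
By (5), $\|\mathbf h\|_2^2=(1+o_P(1))n/(2M)$. Hence
$$\langle\mathbf g_S,\mathbf G\mathbf h\rangle=\lambda^2(\lambda-1)-\lambda\|\mathbf h\|_2^2-\langle\mathbf h,\mathbf G\mathbf h\rangle=O_P\big(\sqrt{n/M}\big).$$

The line search gives $\langle\mathbf g_S,\mathbf G\mathbf f\rangle=0$, and $\langle\mathbf g_S,\mathbf G\mathbf g_S\rangle=(1+o_P(1))n$. It follows that $\nu=O_P((nM)^{-1/2})$. The entries of $\mathbf G\mathbf g_S=\lambda\mathbf g-\mathbf G\mathbf h$ are uniformly $O_P(1)$. Uniformly on the comb, we conclude that
$$\lambda\mathbf g^{[2]}=\mathbf h+\mathbf H\mathbf h+o_P(M^{-1/2}).$$

We have $(\mathbf H\mathbf h)(0)=\|\mathbf h\|_2^2$. For $i\ne0$,
$$2M(\mathbf H\mathbf h)(i)=\sum_tZ_{|t|}Z_{|i-t|}+O_P(\ln n),$$
where the sum omits the terms with $t$ or $i-t$ in $\{0,n/2\}$. By (5) and the Cauchy–Schwarz inequality, replacing $\mathbf Z$ by $\boldsymbol\xi$ changes these sums by $o_P(n)$, uniformly in $i$. At most two of the products $\xi_{|t|}\xi_{|i-t|}$ have non-zero mean, and each shares a coordinate with $O(1)$ others. The fourth moment argument of lemma 2 then shows that the sums are uniformly $o_P(n)$.

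Together with P4, this gives
$$\lambda g^{[2]}(0)=(1+o_P(1))\frac n{2M},\qquad\lambda\max_{i\in S}|g^{[2]}(i)|\le(1+o_P(1))\sqrt{\frac{\ln n}M}+o_P\Big(\frac nM\Big).$$
The assumption on $K$ now implies $g^{[2]}(0)>\alpha\max_{i\in S}|g^{[2]}(i)|$ with probability tending to one. If the largest correlation is attained in $S$, the wrong element $0$ is selected. Otherwise the element that attains it is wrong, and it is selected. ■
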